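# The Size of Convex Hull Representations of the *all_different* Predicate with Individual Domains

Claude

*Autonomous unpublished manuscript*

The question considered is how many inequalities a linear program needs in order to represent, with extra variables, the convex hull of the "*all_different*" predicate. For $n$ variables sharing the values $1,\dots,n$ the answer is known to be of order $n\log n$. Individual domains are shown to change the answer. Over arbitrary finite domains the worst case is $\Theta(n^2)$. If the values are $1,\dots,n$ and the only restriction is $|x_i-i|\le d$, where $4\le d\le n/3$, then at least $nd/(768\log_2 d)$ inequalities are needed. The usual assignment formulation is then optimal to within a factor $O(\log d)$. For values $1,\dots,n$ and at most $g$ distinct domains, the worst case is $gn$ to within a factor $O(\log n)$, even when the domains are intervals. The upper bound here comes from a new formulation.

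(*Constraint Satisfaction; all_different Predicate; Convex Hull; Extended Formulations; Lower Bounds*)

## 1. Introduction

A Constraint Satisfaction (CS) model can require $n$ variables to be distinct with a single predicate. An Integer Programming (IP) model has to replace that predicate by linear constraints. Williams and Yan (2001) asked for replacements that are both small and tight, where tight means that the linear programming (LP) relaxation projects onto the convex hull of the feasible points. For variables with a common domain they listed the facets of the hull, which are exponentially many. They also showed that the assignment formulation, with one extra variable for each variable–value pair, is tight. With $n$ variables and $n$ values it has $n^2$ extra variables. This leaves the question whether tightness really costs so much more than the CS statement of the predicate.

For a common domain it does not. With values $1,\dots,n$ the hull is the permutahedron. Goemans (2015) represented it by $O(n\log n)$ inequalities, using sorting networks, and proved this order optimal. Kaibel and Pashkovich (2011) generalized his construction. Pashkovich (2014) showed that quadratic size is necessary if the formulation must be symmetric in the variables. The assignment polytope itself needs $n^2$ inequalities for $n\ge4$ (Fiorini et al. 2013), but Goemans's result shows that such a bound need not survive projection. Hull descriptions have also been found for certain systems of several predicates on a common domain (Magos et al. 2012, Di Summa 2015).

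In CS, however, each variable has its own domain. Even if the domains agree initially, branching and propagation make them differ. CS methods handle individual bounds cheaply, propagating them in time $O(n\log n)$ (Puget 1998). One might therefore hope for a tight LP of similar size. To our knowledge, no lower bound of order larger than $n\log n$ was known for this hull, for any choice of domains, without a symmetry assumption.

In this paper we study the predicate

$$x_i\in D_i\quad(i=1,\dots,n),\qquad x_i\ne x_j\quad(i\ne j),\tag{1}$$

where the $D_i$ are finite sets of integers. Let $S$ be its set of solutions, assumed nonempty. A *representation* is a system of linear equations and inequalities, in $x$ and any number of extra variables, whose solution set projects onto $conv(S)$. Its *size* is the number of inequalities. The least size is the extension complexity, written $xc(S)$. A lower bound on $xc(S)$ applies to every tight IP formulation, whatever its integer variables and coefficients.

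We prove that the worst case of $xc(S)$ is $\Theta(n^2)$, and that simple bounds on the variables can already force $\Omega(n^2/\log n)$. In the worst case, then, no tight LP is nearly as compact as the predicate. We also find what governs the passage from $n\log n$ to $n^2$. For values $1,\dots,n$ and at most $g$ distinct domains, the worst case is $gn$ up to a logarithmic factor.

Section 2 gives examples of individual domains. Section 3 describes the assignment formulation and a new formulation. Section 4 proves that the new formulation is tight and establishes the lower bounds. Logarithms are to base 2, and $u^+=\max(u,0)$.

## 2. Examples of the "*all_different*" Predicate with Individual Domains

### 2.1. Scheduling with Time Windows

Jobs of unit length are processed on one machine, and $x_i$ is the period given to job $i$. Release dates and deadlines make each $D_i$ an interval. Minimizing total weighted completion time is linear optimization over $conv(S)$.

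### 2.2. Sequencing with Limited Displacement

A queue is to be reordered without moving any member by more than $d$ places. This rule is used in runway sequencing (Balakrishnan and Chandran 2010). The domains are

$$D_i=\{v\in\{1,\dots,n\}:\ |v-i|\le d\}.\tag{2}$$

### 2.3. Shared and Special Machines

Tasks are assigned to distinct machines. A typical task may use any machine in a shared pool, or one special machine outside it. Its domain is an interval together with one further value.

### 2.4. Classes of Tasks

Tasks fall into $g$ classes, and the machines able to perform a task depend only on its class. There are then at most $g$ distinct domains, however large $n$ is.

## 3. Different Linear Representations of the "*all_different*" Predicate

The assignment formulation, which Williams and Yan call Formulation 2, has variables $\lambda_{iv}\ge0$ for $v\in D_i$ and constraints

$$x_i=\sum_{v\in D_i}v\lambda_{iv},\qquad \sum_{v\in D_i}\lambda_{iv}=1\quad\text{for all }i,\qquad \sum_{i:\,v\in D_i}\lambda_{iv}\le1\quad\text{for all }v.\tag{3}$$

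It is a representation because bipartite matching polytopes are integral. When there are exactly $n$ values, the last constraints can be written as equations, and the size is $\sum_i|D_i|$.

Large domains can be trimmed. Suppose that $x\in S$ and that $D_i$ has at least $n$ values on each side of $x_i$. Then each side contains a value unused by the other variables. So $x$ lies between two other points of $S$ and is not a vertex. We may therefore keep only the $n$ smallest and $n$ largest values of each domain. This leaves at most $2n^2$ variables $\lambda_{iv}$ and at most $2n^2$ values, so for all domains

$$xc(S)\le4n^2.\tag{4}$$

Our new formulation uses comparator networks. A comparator receives two numbers $u,u'$ and returns their minimum $w$ and maximum $w'$. There are networks of $O(m\log 2m)$ comparators that sort any $m$ numbers (Ajtai et al. 1983).

Two sorted lists of lengths $m\le k$ can be merged with $O(k\log 2m)$ comparators, by the odd–even merge of Batcher (1968). Indeed, each level of its recursion halves both lists and uses at most $(m+k)/2$ comparators. After $\lceil\log m\rceil$ levels only single elements remain to be inserted, which takes at most $k$ further comparators.

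Following Goemans (2015), we *relax* a network by placing a variable on each wire and replacing each comparator by

$$w+w'=u+u',\qquad w\le u,\qquad w\le u'.\tag{5}$$

Now let all domains lie in $\{1,\dots,k\}$, so that $k\ge n$. Partition the variables into $g$ nonempty classes, each having a common domain. "Formulation 3" has the following parts for each class $C$, where $m=|C|$ and $D$ is the domain of the class.

(a) Variables $\mu_1,\dots,\mu_k\ge0$, with $\mu_v=0$ for $v\notin D$, and the constraints

$$\sum_v\mu_v=m,\qquad \sum_v v\mu_v=\sum_{i\in C}x_i,\qquad 1\le x_i\le k\quad(i\in C).\tag{6}$$

(b) A relaxed sorting network with inputs $x_i$, $i\in C$, and outputs $y_1,\dots,y_m$.

(c) A relaxed merging network whose outputs are fixed at $1,2,\dots,m+k$ and whose input lists are

$$(y_r+r-1)_{r=1}^{m}\qquad\text{and}\qquad(v+\mu_1+\dots+\mu_v)_{v=1}^{k}.\tag{7}$$

The classes are linked by requiring, for each $v$, that their variables $\mu_v$ sum to at most 1.

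The variable $\mu_v$ records whether the class uses value $v$. It does not record which member uses it, and this is the source of the saving. A class contributes $O(k\log 2m)$ inequalities. By concavity of the logarithm the total is $O(gk\log(2n/g))$. In the next section we show that Formulation 3 is a representation. It can therefore be added to any IP formulation of (1) to make that formulation tight.

## 4. The Size of a Convex Hull Representation

THEOREM 1. *If all domains lie in $\{1,\dots,k\}$ and at most $g$ of them are distinct, where $g\le n$, then*

$$xc(S)=O\big(gk\log(2n/g)\big).$$

PROOF. Split classes, if necessary, so that there are exactly $g$. We show that Formulation 3 projects onto $conv(S)$.

Let $x\in S$ and fix a class. Let $y$ be its values in increasing order, and let $\mu_v$ count its uses of $v$. For $v=1,\dots,k$ in turn, write $\mu_v$ stars followed by one bar. The two lists in (7) are the positions of the stars and of the bars. They are increasing and together consist of $1,\dots,m+k$. Running the networks as ordinary comparator networks therefore satisfies all the constraints.

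For the converse we use an observation of Goemans. Mark $h$ inputs of a network, and suppose that the network sorts the 0–1 input whose zeros are in the marked places. Let the marks travel with the zeros. By (5), the sum of the variables on the marked wires cannot increase at any comparator. Hence the sum of the marked inputs is at least the sum of the first $h$ outputs.

Take any solution of Formulation 3, a class $C$ and $t\in\{1,\dots,k\}$. Put $R=\{i\in C:x_i<t\}$ and $r=|R|$. Marking $R$ in the sorting network gives $\sum_{i\in R}x_i\ge y_1+\dots+y_r$. Marking the first $r$ entries of the first list in (7) and the first $t-1$ entries of the second gives

$$\sum_{j=1}^r y_j+\binom r2+\binom t2+\sum_v\mu_v(t-v)^+\ \ge\ \binom{r+t}2=\binom r2+\binom t2+rt.$$

Together these yield

$$\sum_{i\in C}(t-x_i)^+\le\sum_v\mu_v(t-v)^+.\tag{8}$$

We claim that there are $\lambda_{iv}\ge0$, for $i\in C$ and $1\le v\le k$, with

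$$\sum_v\lambda_{iv}=1,\qquad\sum_v v\lambda_{iv}=x_i,\qquad\sum_{i\in C}\lambda_{iv}=\mu_v.$$

This is a classical majorization argument. By Farkas' lemma it suffices to prove $\sum_{i\in C}\ell_i(x_i)\le\sum_v\mu_v\psi(v)$ whenever the $\ell_i$ are affine functions and $\ell_i\le\psi$ on $\{1,\dots,k\}$.

Let $\varphi$ interpolate $\max_i\ell_i$ linearly between consecutive integers of $[1,k]$. Then $\varphi\ge\ell_i$ on $[1,k]$. Being convex, $\varphi$ is an affine function plus a nonnegative combination of the functions $v\mapsto(t-v)^+$, $t=1,\dots,k$. By (6) and (8),

$$\sum_{i\in C}\ell_i(x_i)\le\sum_{i\in C}\varphi(x_i)\le\sum_v\mu_v\varphi(v)\le\sum_v\mu_v\psi(v).$$

This proves the claim. We have $\lambda_{iv}=0$ for $v\notin D_i$, since $\mu_v=0$ there. The $\lambda_{iv}$ of all the classes together satisfy (3), so $x\in conv(S)$. ∎

We turn to lower bounds. In the instances that we construct, all domains lie in $\{1,\dots,n\}$, so every solution is a permutation. Valid inequalities are obtained from the dual of (3), as follows.

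LEMMA 1. *Let all domains lie in $\{1,\dots,n\}$, and let $\psi$ be a real function on this set. For each $i$ let $\ell_i$ be an affine function with $\ell_i\le\psi$ on $D_i$. Then*

$$\sum_{i=1}^n\ell_i(x_i)\le\sum_{v=1}^n\psi(v)\tag{9}$$

*is valid for $conv(S)$. Its slack at $x\in S$ is the sum of the nonnegative terms $\psi(x_i)-\ell_i(x_i)$.*

PROOF. Every $x\in S$ uses each value once, so $\sum_v\psi(v)=\sum_i\psi(x_i)$. ∎

We call $\psi(x_i)-\ell_i(x_i)$ the *contribution* of the variable $x_i$.

EXAMPLE 1. Let $D_1=\{1,2\}$, $D_2=\{2,3\}$ and $D_3=\{1,2,3\}$. Take $\psi(1)=\psi(3)=0$ and $\psi(2)=1$, with $\ell_1(v)=v-1$, $\ell_2(v)=3-v$ and $\ell_3=0$. Then (9) reads $x_2-x_1\ge1$. It cuts off $(2,2,2)$, which satisfies the bounds and lies in the hull for the common domain $\{1,2,3\}$.

Consider a finite indexed family of points of $S$ and a finite indexed family of valid inequalities, each of which holds with equality somewhere on $S$. A point and an inequality form a *strict pair* if the slack is positive. A *rectangle* is the product of a subfamily of the points and a subfamily of the inequalities in which every pair is strict.

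The first assertion of the next lemma is the rectangle covering bound of Yannakakis (1991), in weighted form. The second is in the spirit of Fawzi (2019), who applied zero patterns to second-order cones.

LEMMA 2. *Give the strict pairs nonnegative weights with total $W$. Suppose that every rectangle has weight at most $w$, where $w>0$. Then $xc(S)\ge W/w$. If second-order cone constraints of any dimension are also allowed in a representation, then the number of inequalities and cone constraints together is at least $W/(4w)$.*

PROOF. Let the solution set $Q$ of the representation be given by equations and by conditions $G_r(\xi)\in K_r$. Here $G_r$ is affine and $K_r$ is the nonnegative half-line or a second-order cone. For each point $x$ of the family choose $\xi_x\in Q$ projecting to it.

For each inequality $I$, let $F$ be the subset of $Q$ on which $I$ holds with equality. Choose $\xi^*$ in the relative interior of $F$, and let $\Phi_r(I)$ be the smallest face of $K_r$ containing $G_r(\xi^*)$. We claim that a point $\xi\in Q$ lies in $F$ if and only if $G_r(\xi)\in\Phi_r(I)$ for all $r$.

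Put $\xi'=\xi^*+\varepsilon(\xi^*-\xi)$ for small $\varepsilon>0$. If $\xi\in F$ then $\xi'\in F$. So $G_r(\xi^*)$ is a proper convex combination of $G_r(\xi)$ and $G_r(\xi')$, which forces $G_r(\xi)\in\Phi_r(I)$. Conversely, if $G_r(\xi)\in\Phi_r(I)$ for all $r$, then $\xi'\in Q$, because $G_r(\xi^*)$ is in the relative interior of $\Phi_r(I)$. The slack at $\xi'$ is $-\varepsilon$ times the slack at $\xi$, so both are zero.

It follows that the set of strict pairs is the union of the sets

$$E_r=\{(x,I):G_r(\xi_x)\notin\Phi_r(I)\}.$$

If $K_r$ is the half-line, then $E_r$ is a rectangle. This proves the first assertion.

Otherwise the proper faces of $K_r$ are $\{0\}$ and its extreme rays. Color each of the finitely many extreme rays that occur red or blue, independently with equal probabilities. Take the inequalities for which $\Phi_r(I)$ is $\{0\}$ or a red ray. Take the points for which $G_r(\xi_x)$ is nonzero and on no red ray. These form a rectangle inside $E_r$ which contains each pair of $E_r$ with probability at least $1/4$. Hence $E_r$ has weight at most $4w$. ∎

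All our lower bounds use one arrangement of variables. Given $N,T\ge1$, a *block* consists of $3N+T$ consecutive values and $3N+T$ of the variables, which we rename

$$a_j,\ b_j,\ c_j\quad(j=1,\dots,N),\qquad e_q\quad(q=1,\dots,T).$$

When working in a block we translate all values so that those of the block are $1-2N,\dots,T+N$. We write

$$\alpha_j=1-2j,\qquad\beta_j=2-2j,\qquad L=\{1,\dots,T+N\}.$$

In increasing order the values of the block are thus $\alpha_N,\beta_N,\dots,\alpha_1,\beta_1$, followed by $L$.

Let $z\in\{0,1\}^N$, let $i$ be an index with $z_i=1$, and let $1\le p\le T+1$. Define an assignment $x(z,i,p)$ by three rules.

1. If $z_j=0$, put $c_j=\alpha_j$ and $a_j=\beta_j$, and call $b_j$ *free*. If $z_j=1$, put $b_j=\alpha_j$ and $c_j=\beta_j$, and call $a_j$ free.
2. Put $a_i=p$. Put $e_q=q$ for $q<p$, and $e_q=q+1$ for $q\ge p$.
3. Give the other $N-1$ free variables the values $T+2,\dots,T+N$ in order of index.

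Each value of the block is used exactly once. We first treat domains like those of Section 2.3, for which the argument is short.

THEOREM 2. *Let $n=3N+T$, and let the variables form one block with domains*

$$D(a_j)=\{\beta_j\}\cup L,\quad D(b_j)=\{\alpha_j\}\cup L,\quad D(c_j)=\{\alpha_j,\beta_j\},\quad D(e_q)=L.$$

*Then $xc(S)\ge NT$.*

PROOF. Write $x(i,p)$ for $x(z,i,p)$ when $z$ is the $i$th unit vector. This point lies in $S$.

For $1\le s\le N$ and $1\le t\le T$, define an inequality $I(s,t)$ by Lemma 1. Let $\psi(v)=(t-v)^+$ on $L$, let $\psi(\beta_s)=t-\beta_s$, and let $\psi=0$ elsewhere. Give the function $t-v$ to $a_s$ and to each $e_q$ with $q<t$. Give $c_s$ the affine function that agrees with $\psi$ at $\alpha_s$ and $\beta_s$. Give all other variables the zero function. Each function is at most $\psi$ on the corresponding domain.

At $x(i,p)$ only $a_i$ can contribute. Indeed, $e_q$ takes the value $q$ or $q+1$, and its function agrees with $\psi$ at both. The function of $c_s$ agrees with $\psi$ on its whole domain. If $i\ne s$, then $a_s=\beta_s$ contributes zero. Every remaining variable other than $a_i$ has the zero function and takes a value where $\psi=0$. The slack is therefore

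$$(p-t)^+\quad\text{if }i=s,\qquad\qquad(t-p)^+\quad\text{if }i\ne s.$$

Give weight 1 to each of the $NT$ strict pairs $\big(x(s,t+1),I(s,t)\big)$, and weight 0 to all others. Consider two different pairs of weight 1, indexed by $(s,t)$ and $(s',t')$ with $t\le t'$. If $s=s'$, then $t+1\le t'$, and $x(s,t+1)$ has zero slack in $I(s',t')$. If $s\ne s'$, then $x(s',t'+1)$ has zero slack in $I(s,t)$. No rectangle contains both pairs, and Lemma 2 applies with $w=1$. ∎

These pairs form what is called a fooling set. A fooling set of a polytope of dimension $\delta$ has at most $(\delta+1)^2$ members (Fiorini et al. 2013). Fooling sets of size quadratic in the rank of a matrix were constructed, by different means, by Friesen et al. (2015).

We now allow the domains to be intervals. The proof above then fails, because the domain of $a_s$ contains $\alpha_j$ and $\beta_j$ for all $j<s$, and $\psi$ must be raised at these values. We shall repair it by letting the inequality depend on $z_1,\dots,z_{s-1}$. This dependence costs only a logarithmic factor.

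Say that an instance with domains in $\{1,\dots,n\}$ *contains $B$ bounded blocks* if it has $B$ blocks, with the same $N,T$ and with disjoint variables and values, such that the following hold.

- In each block, $D(a_j)$ has minimum $\beta_j$, $D(b_j)$ has minimum $\alpha_j$, and both contain $L$.
- In each block, $D(c_j)$ has maximum $\beta_j$ and contains $\alpha_j$.
- In each block, $D(e_q)$ contains $q$ and $q+1$ and has no value below 1.
- The variables outside the blocks can be feasibly assigned, one to one, to the values outside the blocks.

Number the triples $(a_j,b_j,c_j)$ from 1 to $BN$, block by block, keeping their order within each block. We continue to write $\alpha_j,\beta_j$ for the two values belonging to triple $j$.

For $z\in\{0,1\}^{BN}$ with $z_i=1$ and for $1\le p\le T+1$, define $x(z,i,p)\in S$ as follows. In the block of triple $i$ use rules 1–3. In every other block use rule 1, put $e_q=q$, and give the free variables the values $T+1,\dots,T+N$ in order of index. Outside the blocks use one fixed feasible assignment. Write $z_{<s}=(z_1,\dots,z_{s-1})$.

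LEMMA 3. *Suppose that the instance contains $B$ bounded blocks. There are valid inequalities $I(\sigma,t)$, for $\sigma\in\{0,1\}^{s-1}$, $1\le s\le BN$ and $1\le t\le T$, with the following properties.*

(A) *If $z_s=1$, the slack of $I(z_{<s},t)$ at $x(z,s,p)$ is $(p-t)^+$.*

(B) *If $z_s=0$, $z_i=1$ and $p\ge t$, the slack of $I(z_{<s},t)$ at $x(z,i,p)$ is zero.*

PROOF. Work in the block of triple $s$, and let $J$ be the set of indices $j<s$ of triples in this block. Put $M=t-\beta_s>0$. Define

$$\psi(v)=t-v\quad(1\le v\le t),\qquad\psi(\beta_s)=M,\qquad\psi(\alpha_j)=M,\quad\psi(\beta_j)=2M\quad(j\in J),$$

and let $\psi=0$ at every other value, inside or outside the block. The values strictly between $\beta_s$ and 1 are exactly the $\alpha_j,\beta_j$ with $j\in J$. Hence $\psi\ge0$ everywhere, and $\psi(v)\ge t-v$ for all $v\ge\beta_s$.

We choose affine functions of four types.

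(i) The variable $a_s$, and each $e_q$ of this block with $q<t$, receives $t-v$. This is at most $\psi$ on the domain, which has no value below $\beta_s$.

(ii) For $j\in J\cup\{s\}$, the variable $c_j$ receives the affine function that agrees with $\psi$ at $\alpha_j$ and $\beta_j$. It has slope $M$ and is at most $M$ at $\alpha_j$, so it is nonpositive at all smaller values. The domain has no value above $\beta_j$.

(iii) For $j\in J$, take $a_j$ if $\sigma_j=0$ and $b_j$ if $\sigma_j=1$. If $u$ is the minimum of its domain, this variable receives $\psi(u)(u+1-v)$. The function equals $\psi$ at $u$ and is nonpositive at all larger values.

(iv) Every other variable receives the zero function.

Lemma 1 now gives a valid inequality $I(\sigma,t)$.

Consider $x(z,i,p)$, where $z_{<s}=\sigma$ and either $i=s$ or $z_s=0$. We check that only $a_i$ can contribute. A variable $e_q$ of type (i) takes a value in $\{1,\dots,t\}$, and $a_s=\beta_s$ if $i\ne s$. A variable of type (ii) takes the value $\alpha_j$ or $\beta_j$. A variable of type (iii) takes its minimum value, because $z_j=\sigma_j$. All of these contribute zero.

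For type (iv), note that $\psi$ is positive only at the following values:

- $1,\dots,t-1$, each taken by $a_i$ or by an $e_q$ with $q<t$;
- $\beta_s$, taken by $a_s$ or $c_s$;
- $\alpha_j$ and $\beta_j$ for $j\in J$, taken by variables of types (ii) and (iii).

So no variable of type (iv) contributes, except possibly $a_i$.

If $i=s$, the contribution of $a_i$ is $(t-p)^+-(t-p)=(p-t)^+$. This proves (A). If $i\ne s$, then $a_i$ is of type (iv), since $z_i=1$. Its contribution is $(t-p)^+$ if it belongs to this block, and zero otherwise. This proves (B). ∎

LEMMA 4. *If the instance contains $B$ bounded blocks, then*

$$xc(S)\ge\frac{BNT}{2\log(4T)}.$$

PROOF. Use the points $x(z,i,p)$ and the inequalities of Lemma 3. By (A), each inequality holds with equality at one of the points. Give weight $2^{-BN}$ to each pair

$$\big(x(z,s,t+1),\ I(z_{<s},t)\big),\qquad z_s=1,\quad1\le t\le T,\tag{10}$$

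and weight 0 to all others. These pairs are strict by (A), and their total weight is $BNT/2$.

Fix a rectangle. Let $X(z)$ be the number of pairs (10) with the given $z$ that it contains. The weight of the rectangle is the expectation of $X(z)$ for uniformly random $z$.

Let $\theta_s$ be the largest $t$ for which $I(z_{<s},t)$ is an inequality of the rectangle, with $\theta_s=\infty$ if there is none. The number $\theta_s$ depends only on $z_{<s}$. Suppose that the pair (10) with indices $z,s,t$ lies in the rectangle. Then

$$\theta_s=t,\qquad\text{and}\qquad z_{s'}=1\ \text{ for every }s'\text{ with }\theta_{s'}\le t.\tag{11}$$

For the first statement, $\theta_s$ is finite and at least $t$. If it were at least $t+1$, then $x(z,s,t+1)$ would have zero slack in $I(z_{<s},\theta_s)$ by (A). For the second, if $z_{s'}=0$ and $\theta_{s'}\le t$, then the same point would have zero slack in $I(z_{<s'},\theta_{s'})$ by (B). Neither is possible in a rectangle.

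By (11), each $s$ accounts for at most one pair counted by $X(z)$. Suppose that $X(z)\ge h\ge1$, and take the largest $t$ among the counted pairs. Then (11) shows that the following event occurs:

$$\mathcal E(t,h):\quad\text{at least $h$ indices $s$ have $\theta_s\le t$, and the first $h$ of them all have $z_s=1$.}$$

For fixed $t$, reveal the bits of $z$ in order. Whether $\theta_s\le t$ is known before $z_s$ is revealed. Each such index therefore has $z_s=1$ with conditional probability $1/2$, and $\Pr[\mathcal E(t,h)]\le2^{-h}$. Summing over the $T$ choices of $t$ gives $\Pr[X\ge h]\le T2^{-h}$. Hence

$$\mathbb E X\le\sum_{h\ge1}\min(1,T2^{-h})\le\log T+2=\log(4T).$$

Lemma 2 completes the proof. ∎

We can now deal with the domains of Section 2.2.

THEOREM 3. *Let $4\le d\le n/3$, and let $S$ be the set of permutations of $1,\dots,n$ with $|x_i-i|\le d$ for all $i$. Then*

$$\frac{nd}{768\log d}\ \le\ xc(S)\ \le\ (2d+1)n.$$

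PROOF. The upper bound is given by (3). For the lower bound put $N=T=\lfloor d/4\rfloor$ and $B=\lfloor n/(3d)\rfloor$.

We find one block among the variables and values numbered $1,\dots,3d$. Its values are $d+1,\dots,d+4N$, all of which are at most $2d$. For such a value $u$, the domain of $x_{u+d}$ has minimum $u$ and contains every larger value of the block. The domain of $x_{u-d}$ has maximum $u$ and contains $u-1$.

Let $a_j$, $b_j$ and $e_q$ be the variables $x_{u+d}$ for which $u$ translates to $\beta_j$, $\alpha_j$ and $q$, respectively. Let $c_j$ be the variable $x_{u-d}$ for which $u$ translates to $\beta_j$. The former have indices in $\{2d+1,\dots,3d\}$ and the latter in $\{1,\dots,d\}$. These $4N$ variables are distinct, and their domains have the required properties.

Match the remaining indices in $\{1,\dots,3d\}$ to the remaining values in this range, in increasing order. The $r$th remaining index and the $r$th remaining value both lie between $r$ and $r+4N$. They differ by at most $4N\le d$, so this assignment is feasible.

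Repeat the construction in each of $B$ consecutive ranges of length $3d$, and put $x_i=i$ for $i>3dB$. The instance then contains $B$ bounded blocks. Since $B\ge n/(6d)$, $N=T\ge d/8$ and $4T\le d$, Lemma 4 gives the result. ∎

Collecting the upper and lower bounds gives the worst case for any number of distinct domains.

THEOREM 4. *Let $n\ge6$ and $4\le g\le n$. Let $F(n,g)$ be the largest value of $xc(S)$ over instances with $n$ variables, domains in $\{1,\dots,n\}$ and at most $g$ distinct domains. Let $F_{\rm int}(n,g)$ be the corresponding maximum for interval domains. Then*

$$\frac{gn}{24}\le F(n,g)=O\big(gn\log(2n/g)\big),\qquad\frac{gn}{48\log(4n)}\le F_{\rm int}(n,g)\le F(n,g).$$

*Over arbitrary finite domains, the largest value of $xc(S)$ lies between $n^2/24$ and $4n^2$.*

PROOF. The upper bounds are Theorem 1 and (4). For the lower bounds put

$$N=\min\big(\lfloor(g-1)/3\rfloor,\lfloor n/6\rfloor\big),\qquad T=n-3N.$$

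Then $N\ge g/12$ and $T\ge n/2$. The instance of Theorem 2 has at most $3N+1\le g$ distinct domains, so $F(n,g)\ge NT\ge gn/24$. Taking $g=n$ gives the bound $n^2/24$.

For intervals, let the variables form one block whose domains are the integer intervals

$$D(a_j)=[\beta_j,T+N],\quad D(b_j)=[\alpha_j,T+N],\quad D(c_j)=[1-2N,\beta_j],\quad D(e_q)=[1,T+N].$$

This instance contains one bounded block and has at most $3N+1$ distinct domains. Lemma 4 gives the stated bound. ∎

In the last instance each variable has at most one bound that differs from those of the common range. For $g\le3$ both maxima are $\Theta(n\log n)$, by Theorem 1 and Goemans's lower bound.

The lower bounds in Theorems 2–4 all come from Lemma 2. They therefore remain true, divided by 4, when convex quadratic or second-order cone constraints of any dimension are allowed and each is counted as one inequality.

## 5. Conclusion and Further Work

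The near-linear representation of the *all_different* predicate does not extend to individual domains. With arbitrary domains, the trimmed assignment formulation has the best possible worst-case size up to a constant factor. For the bounds $|x_i-i|\le d$ with $4\le d\le n/3$, the assignment formulation is optimal up to a factor $O(\log d)$. When the values are $1,\dots,n$ and the variables fall into few classes, Formulation 3 is asymptotically smaller, and its size is within a logarithmic factor of the best possible in the worst case.

Three questions remain open here: (i) whether the logarithmic gaps in Theorems 3 and 4 can be closed, (ii) whether general semidefinite constraints allow substantially smaller representations, and (iii) whether, for a common domain, there is a representation of subquadratic size all of whose vertices project to permutations, as those of Formulation 2 do.
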